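# Pruning positive $k$-spanning sets: the trade-off between size, resilience and cosine measure

Claude

*Autonomous unpublished manuscript*

**Abstract.** A positive $k$-spanning set of $\mathbb R^n$ still positively spans the space after any $k-1$ of its vectors are lost. Marcus asked how large such a set can be when none of its vectors is redundant. We study the general form of his question, in which one may give up some resilience and some cosine measure in exchange for a smaller set. We determine, up to absolute constants in the exponent and for all values of the parameters, how many vectors must be kept to retain resilience $j\le k$ and a fraction $\zeta$ of the $k$-cosine measure. The answer is governed by the ratio $\binom{n+k-1}{j-1}/\binom{k-1}{j-1}$. In particular, exponentially many vectors may be needed to keep even half of the resilience. For $k\ge\max\{n,2j\}$, polynomially many always suffice exactly when $k$ is at least of order $nj/\ln(nj)$. The upper bound comes from a randomized algorithm that only solves linear programs.

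**2020 Mathematics Subject Classification** 15A03; 52A35; 52B35; 90C05; 90C56.

## 1 Introduction

Every positive spanning set (PSS) of $\mathbb R^n$ contains one with at most $2n$ vectors [6]. Moreover, these vectors can be chosen so that the cosine measure, which controls the progress of direct-search methods [13], decreases only by a factor polynomial in $n$ [2, 12]. A large set of directions can therefore always be replaced by a small subset of comparable quality.

The situation is less clear for positive $k$-spanning sets (P$k$SSs), which tolerate the loss of $k-1$ vectors. Marcus [16, 17] conjectured that every P$k$SS contains a P$k$SS with at most $2nk$ vectors. This fails for every $k\ge2$, as a consequence of a construction of Mani [15, 19, 20]. For $k=2$, the bounds discussed in [20] place the right number between roughly $n^2/4$ and $n^2/2$. Finite upper bounds for all $k$ follow from Marcus's work, from Perles' skeleton theorem [19], or from the Helly-type theorems with tolerance of Montejano and Oliveros [18]. Hare, Jarry-Bolduc, Kerleau and Royer [10] brought these sets to derivative-free optimization. They introduced the $k$-cosine measure, built P$k$SSs from $k$ positive bases, and noted that the maximal size of a positive $k$-basis remained undetermined.

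The counterexamples above require the subset to be exactly as resilient as the original set, and they say nothing about its cosine measure. One could hope that a moderate loss of resilience brings the size back to a polynomial. A large loss certainly does. If $k>2n(j-1)$, one can remove $j$ disjoint positive bases one after the other, in the spirit of Birch [3], and their union is a P$j$SS with at most $2nj$ vectors. We are not aware of earlier results on the range between $k=j$ and this greedy regime.

In this paper, we treat the whole range. Let $M_\zeta(n,k,j)$ be the least number such that every P$k$SS of $\mathbb R^n$ contains a P$j$SS of at most that size whose $j$-cosine measure is at least $\zeta$ times the original $k$-cosine measure. We prove that

$$
\ln M_\zeta(n,k,j)\ \asymp\ \ln(2nj)\;+\;\ln\frac{\binom{n+k-1}{j-1}}{\binom{k-1}{j-1}}\;+\;n\ln\frac1{1-\zeta^2}
$$

with absolute constants, for all $n\ge2$, $1\le j\le k$ and $0\le\zeta<1$. Thus the hope expressed above is unfounded. For $k\ge\max\{n,2j\}$, the greedy loss of a factor of order $n$ in resilience can be improved by a logarithmic factor and no more, unless the size becomes superpolynomial. The case $j=k$ answers Marcus's question up to a polynomial factor. For fixed $j$, we obtain the exact order $n(1+n/k)^{j-1}$, uniformly in $k$.

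The paper is organized as follows. Section 2 fixes the definitions. Section 3 presents the pruning algorithm, and Section 4 constructs sets that cannot be pruned much further. Section 5 combines the two, and derives consequences for linear inequalities and halfspace depth. Section 6 lists what remains open.

**Notations.** We assume $n\ge2$. Calligraphic letters denote finite families of vectors. Repeated vectors count as distinct elements, and $\subset$, $\setminus$ and $|\cdot|$ are understood accordingly. We write $\operatorname{pspan}(\mathcal S)$ for the set of nonnegative combinations of $\mathcal S$, and we set $K(\mathcal S)=\operatorname{conv}(\mathcal S\cup\{\mathbf 0\})$. The $\mathbf e_i$ are coordinate vectors. For $\mathbf c,\mathbf t\in\mathbb N^p$, where $\mathbb N=\{0,1,\dots\}$, we let $|\mathbf c|=\sum_i c_i$, and $\mathbf t\le\mathbf c$ is meant coordinatewise. Finally, $A\asymp B$ means that $A/B$ lies between two positive absolute constants.

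## 2 Background on positive $k$-spanning sets

Section 2.1 recalls the notions from [10] that we need. Section 2.2 defines the quantity studied in this paper.

### 2.1 Resilience and cosine measure

**Definition 2.1 (Positive $k$-spanning set).** The *positive $k$-span* of $\mathcal D$ is the intersection $\operatorname{pspan}_k(\mathcal D)$ of the cones $\operatorname{pspan}(\mathcal D\setminus\mathcal W)$ over all $\mathcal W\subset\mathcal D$ with $|\mathcal W|<k$. A family of nonzero vectors is a *P$k$SS* if its positive $k$-span is $\mathbb R^n$. An inclusion-wise minimal P$k$SS is a *positive $k$-basis*.

Equivalently, $\mathcal D$ is a P$k$SS when every nonzero vector has a positive inner product with at least $k$ elements of $\mathcal D$.

**Definition 2.2 ($k$-cosine measure).** For a family of nonzero vectors with $|\mathcal D|\ge k$, set

$$
\operatorname{cm}(\mathcal D)=\min_{\|\mathbf u\|=1}\max_{\mathbf d\in\mathcal D}\frac{\mathbf u^\top\mathbf d}{\|\mathbf d\|},
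\qquad
\operatorname{cm}_k(\mathcal D)=\min_{\mathcal W\subset\mathcal D,\ |\mathcal W|<k}\operatorname{cm}(\mathcal D\setminus\mathcal W).
$$

This agrees with the original definition by [10, Theorem 4.2]. A family is a P$k$SS if and only if $\operatorname{cm}_k(\mathcal D)>0$. By separation, if $\mathcal S$ consists of unit vectors and $\kappa>0$, then

$$
\operatorname{cm}(\mathcal S)\ge\kappa\iff K(\mathcal S)\text{ contains the centered ball of radius }\kappa. \tag{1}
$$

### 2.2 The pruning problem

**Definition 2.3 (Pruning number).** Let $1\le j\le k$ and $0\le\zeta<1$. We denote by $M_\zeta(n,k,j)$ the least $M$ such that every P$k$SS $\mathcal D$ of $\mathbb R^n$ contains a P$j$SS $\mathcal F$ with

$$
|\mathcal F|\le M\quad\text{and}\quad\operatorname{cm}_j(\mathcal F)\ge\zeta\operatorname{cm}_k(\mathcal D).
$$

We abbreviate $M_0$ as $M$.

In particular, $M(n,k,k)$ is the maximal size of a positive $k$-basis. Taking $k$ copies of each of the vectors $\pm\mathbf e_i$ shows that

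$$
M_\zeta(n,k,j)\ge M(n,k,j)\ge 2nj. \tag{2}
$$

The greedy argument from the introduction gives $M(n,k,j)=2nj$ when $k>2n(j-1)$. Our bounds in the remaining range involve

$$
\Phi(n,k,j)=\frac{\binom{n+k-1}{j-1}}{\binom{k-1}{j-1}}=\frac{\binom{n+k-1}{n}}{\binom{n+k-j}{n}}=\prod_{s=k-j+1}^{k-1}\Big(1+\frac ns\Big). \tag{3}
$$

## 3 Pruning by random sampling

We keep the vectors used by the solutions of a number of random linear programs. Section 3.1 estimates the probability that one such program has a good solution. Section 3.2 analyzes the resulting algorithm, and Section 3.3 derives cosine measure guarantees.

### 3.1 A sampling lemma

The next lemma is a form of a known estimate on random linear programs. The counting argument behind it appears in the work of Clarkson [5] and of Gärtner and Welzl [9]; see also Campi and Garatti [4]. We give a proof because we cannot assume general position.

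**Lemma 3.1.** *Let $g\ge1$ be an integer. Suppose that $\mathbf z\in K(\mathcal D\setminus\mathcal W)$ for every $\mathcal W\subset\mathcal D$ with $|\mathcal W|<g$. Let $\mathcal R$ contain each element of $\mathcal D$ independently with probability $\rho\in(0,1]$. Then, with the convention $0^0=1$,*

$$
\mathbb P\big(\mathbf z\in K(\mathcal R)\big)\ge\binom{n+g-1}{n}\rho^n(1-\rho)^{g-1}.
$$

**Proof.** We first perturb the problem. Fix $\varepsilon>0$, and form $\mathcal D^+$ by adding $g$ copies of each vector $\pm\varepsilon\mathbf e_i$ to $\mathcal D$. Choose $\mathbf z'$ with $\|\mathbf z'-\mathbf z\|_1\le\varepsilon^2$ that is not in the span of any $n-1$ elements of $\mathcal D^+$. Give each element $\mathbf d\in\mathcal D^+$ a cost $c_{\mathbf d}\in[1,1+\varepsilon]$. For $\mathcal S\subset\mathcal D^+$, consider the program

$$
\mathrm{LP}(\mathcal S):\qquad\min\Big\{\sum_{\mathbf d\in\mathcal S}c_{\mathbf d}\lambda_{\mathbf d}\ :\ \sum_{\mathbf d\in\mathcal S}\lambda_{\mathbf d}\mathbf d=\mathbf z',\ \lambda\ge0\Big\}.
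$$

If $|\mathcal W|<g$, then $\mathrm{LP}(\mathcal D^+\setminus\mathcal W)$ is feasible with value at most $(1+\varepsilon)^2$. Indeed, we can represent $\mathbf z$ with total weight at most $1$, and $\mathbf z'-\mathbf z$ with total weight at most $\varepsilon$ on the remaining added vectors.

For a linear basis $\mathcal B\subset\mathcal D^+$, let $\mathbf x_{\mathcal B}$ be the solution of $\mathbf x^\top\mathbf d=c_{\mathbf d}$, $\mathbf d\in\mathcal B$. We choose the costs so that $\mathbf x_{\mathcal B}^\top\mathbf d\ne c_{\mathbf d}$ for every $\mathcal B$ and every element $\mathbf d\notin\mathcal B$. This excludes only finitely many hyperplanes. Call $\mathcal B$ *feasible* if $\mathbf z'\in\operatorname{pspan}(\mathcal B)$, and put

$$
\mathcal V(\mathcal B)=\{\mathbf d\in\mathcal D^+:\mathbf x_{\mathcal B}^\top\mathbf d>c_{\mathbf d}\}.
$$

Our choices exclude both primal and dual degeneracy. By duality, whenever $\mathrm{LP}(\mathcal S)$ is feasible there is therefore exactly one feasible basis satisfying

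$$
\mathcal B\subset\mathcal S\quad\text{and}\quad\mathcal V(\mathcal B)\cap\mathcal S=\emptyset, \tag{4}
$$

and it is the support of the optimal solution.

Let $N=|\mathcal D^+|$, and let $h_i$ be the number of feasible bases with $|\mathcal V(\mathcal B)|=i$. For $w<g$, we classify the families $\mathcal W$ of size $w$ by the optimal basis of $\mathrm{LP}(\mathcal D^+\setminus\mathcal W)$. By (4), this gives

$$
\binom Nw=\sum_{i=0}^wh_i\binom{N-n-i}{w-i},\qquad 0\le w<g.
$$

This triangular system determines $h_0,\dots,h_{g-1}$. The identity of formal power series

$$
\sum_{i\ge0}\binom{n+i-1}{i}t^i(1+t)^{N-n-i}=(1+t)^N
$$

shows that its solution is $h_i=\binom{n+i-1}{i}$. Hence exactly $\binom{n+g-1}{n}$ feasible bases satisfy $|\mathcal V(\mathcal B)|<g$.

Extend $\mathcal R$ to $\mathcal R^+\subset\mathcal D^+$ by sampling the added vectors in the same way. For each of the bases just counted, (4) holds for $\mathcal S=\mathcal R^+$ with probability at least $\rho^n(1-\rho)^{g-1}$. These events are disjoint.

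When one of them occurs, the basis $\mathcal B$ is also optimal for $\mathrm{LP}(\mathcal D^+\setminus\mathcal V(\mathcal B))$. Thus $\mathbf z'$ is a nonnegative combination of $\mathcal R^+$ with total weight at most $(1+\varepsilon)^2$. It follows that $\mathbf z$ is at distance $O(\varepsilon)$ from $K(\mathcal R)$, with a constant depending only on $\mathcal D$. There are finitely many sets $K(\mathcal R)$, and they are closed. For $\varepsilon$ small enough, we therefore have $\mathbf z\in K(\mathcal R)$ on each of these events. $\square$

### 3.2 The pruning algorithm

Solving a problem on many random subsamples is a familiar way of obtaining fault tolerance, for instance for graph spanners [7]. Here the sampling rate is chosen to match Lemma 3.1.

**Algorithm 1 (Pruning).**

*Input:* a family $\mathcal D\subset\mathbb R^n$, integers $1\le j\le k$, and a finite nonempty set $\mathcal Z$ of target vectors.

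**Step 1.** Set
$$
\rho=\frac n{n+k-1},\qquad \beta=3\sqrt n\,\Phi(n,k,j),\qquad X=2nj\beta|\mathcal Z|,\qquad Q=\lceil5j\beta\ln X\rceil.
$$

**Step 2.** For each $\mathbf z\in\mathcal Z$, perform $Q$ independent rounds. In each round, draw $\mathcal R\subset\mathcal D$ by keeping every element independently with probability $\rho$, and solve
$$
\min\Big\{\sum_{\mathbf d\in\mathcal R}\lambda_{\mathbf d}\ :\ \sum_{\mathbf d\in\mathcal R}\lambda_{\mathbf d}\mathbf d=\mathbf z,\ \lambda\ge0\Big\}.
$$
If this program is feasible, record the support of an optimal basic solution.

**Step 3.** Return the union $\mathcal F$ of the recorded supports.

**Theorem 3.1.** *Let $\kappa>0$, and suppose that $\kappa\mathcal Z\subset K(\mathcal D\setminus\mathcal W)$ whenever $|\mathcal W|<k$. The output of Algorithm 1 satisfies*

$$
|\mathcal F|\le3X\ln X,\qquad\text{where }X=6n^{3/2}j\,|\mathcal Z|\,\Phi(n,k,j).
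$$

*With probability at least $1/2$, it also satisfies $\kappa\mathcal Z\subset K(\mathcal F\setminus\mathcal T)$ whenever $|\mathcal T|<j$.*

**Proof.** Each support has at most $n$ elements, and $Q\le6j\beta\ln X$. Hence $|\mathcal F|\le|\mathcal Z|nQ\le3X\ln X$.

Fix $\mathbf z\in\mathcal Z$ and a family $\mathcal T\subset\mathcal D$ of size $\tau<j$. Say that a round for $\mathbf z$ *serves* $\mathcal T$ if $\mathcal R\cap\mathcal T=\emptyset$ and $\kappa\mathbf z\in K(\mathcal R)$. In that case the optimal value is at most $1/\kappa$, so the recorded support $\mathcal S$ avoids $\mathcal T$ and satisfies $\kappa\mathbf z\in K(\mathcal S)$.

Apply Lemma 3.1 to $\mathcal D\setminus\mathcal T$ and $\kappa\mathbf z$, with $g=k-\tau$. Together with (3), it shows that a round serves $\mathcal T$ with probability at least

$$
(1-\rho)^\tau\binom{n+k-1-\tau}{n}\rho^n(1-\rho)^{k-1-\tau}\ \ge\ \frac1{\Phi(n,k,j)}\binom{n+k-1}{n}\rho^n(1-\rho)^{k-1}.
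$$

For integers $0<n<N$ and $\rho=n/N$, one has

$$
\binom Nn\rho^n(1-\rho)^{N-n}\ge\frac{1}{\sqrt{8N\rho(1-\rho)}}\ge\frac1{\sqrt{8n}},
$$

see [14, Chapter 10, Lemma 7]. For $N=n$, the left-hand side equals $1$. Thus a round serves $\mathcal T$ with probability at least $1/\beta$.

A union bound over all $\mathcal T\subset\mathcal D$ would depend on $|\mathcal D|$. To avoid this, we describe $\mathcal T$ by its position in the output, as in sample compression arguments [8]. List the elements recorded in each round for $\mathbf z$ in $n$ slots, some of which may be empty. This gives $nQ$ slots. Let $\mathcal F_{\mathbf z}$ be the union of their contents.

Fix a $(j-1)$-tuple of slots, and let $\mathcal T$ consist of their contents. Condition on the rounds containing these slots. Then $\mathcal T$ is determined, and at least $Q-j+1$ independent rounds remain. The probability that none of them serves $\mathcal T$ is at most $e^{-(Q-j+1)/\beta}$.

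Since $X\ge12$, we have $nQ\le3X\ln X\le X^3$ and $(Q-j+1)/\beta\ge4j\ln X$. The probability that some tuple of slots is not served is therefore at most

$$
(nQ)^{j-1}e^{-(Q-j+1)/\beta}\le X^{3j}X^{-4j}\le\frac1{2|\mathcal Z|}.
$$

Now suppose that every tuple is served, and let $|\mathcal T|<j$. The family $\mathcal T\cap\mathcal F_{\mathbf z}$ is contained in the contents of some tuple. A round serving that tuple yields $\kappa\mathbf z\in K(\mathcal F_{\mathbf z}\setminus\mathcal T)$. A union bound over $\mathbf z\in\mathcal Z$ completes the proof. $\square$

The algorithm does not use the value of $\kappa$. This is convenient, since even the ordinary cosine measure is hard to compute [11].

### 3.3 Cosine measure guarantees

To control the cosine measure, we take for $\mathcal Z$ a PSS of known quality. The following standard construction suffices. Finer estimates can be found in [1].

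**Lemma 3.2.** *For every $\zeta\in[0,1)$, there is a PSS $\mathcal Z$ of unit vectors with $\operatorname{cm}(\mathcal Z)\ge\zeta$ and $|\mathcal Z|\le3n(1-\zeta^2)^{-9n}$.*

**Proof.** For $\zeta=0$, take the vectors $\pm\mathbf e_i$. For the other cases, recall that a maximal $\varepsilon$-separated subset of the unit sphere of $\mathbb R^r$, with $\varepsilon\le1$, has at most $(3/\varepsilon)^r$ elements. Its cosine measure in $\mathbb R^r$ is at least $1-\varepsilon^2/2$.

If $\zeta\ge1/2$, take $r=n$ and $\varepsilon^2=2-2\zeta$. The size is at most $(9/(1-\zeta^2))^{n/2}$, and $9\le(4/3)^8\le(1-\zeta^2)^{-8}$.

If $0<\zeta<1/2$, divide the coordinates into at most $\lceil1/(8\zeta^2)\rceil\le1/(4\zeta^2)$ blocks of size at most $r=\lceil8n\zeta^2\rceil$. Use $\varepsilon=1$ in each block, and take the union. Every unit vector has norm at least $2\zeta$ on some block, so $\operatorname{cm}(\mathcal Z)\ge\zeta$. Moreover, $|\mathcal Z|\le n3^r\le3ne^{9n\zeta^2}\le3n(1-\zeta^2)^{-9n}$. $\square$

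**Corollary 3.1.** *Let $\mathcal D$ be a P$k$SS and $\mathcal Z$ a PSS, both consisting of unit vectors. With probability at least $1/2$, Algorithm 1 returns a P$j$SS with*

$$
\operatorname{cm}_j(\mathcal F)\ge\operatorname{cm}(\mathcal Z)\operatorname{cm}_k(\mathcal D).
$$

*Consequently, $M_\zeta(n,k,j)\le3X\ln X$ with*

$$
X=18n^{5/2}j\,(1-\zeta^2)^{-9n}\,\Phi(n,k,j).
$$

*For $\zeta\le1/\sqrt n$, one may take $X=12n^{5/2}j\,\Phi(n,k,j)$.*

**Proof.** By (1), Theorem 3.1 applies with $\kappa=\operatorname{cm}_k(\mathcal D)$. Suppose that its conclusion holds, and let $|\mathcal T|<j$. Then $K(\mathcal F\setminus\mathcal T)$ contains $\kappa K(\mathcal Z)$, and hence the centered ball of radius $\kappa\operatorname{cm}(\mathcal Z)$. The first claim follows from (1).

Normalizing vectors changes neither positive spans nor cosine measures. The bounds on $M_\zeta$ therefore follow by taking $\mathcal Z$ from Lemma 3.2, or $\mathcal Z=\{\pm\mathbf e_1,\dots,\pm\mathbf e_n\}$, whose cosine measure is $1/\sqrt n$. $\square$

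## 4 Positive $k$-spanning sets that resist pruning

We now turn to lower bounds. Section 4.1 encodes a combinatorial covering problem in a P$k$SS, and Section 4.2 compares that problem with $\Phi$.

### 4.1 A construction from covering designs

**Definition 4.1 (Covering number).** For integers $p\ge1$ and $a\ge b\ge0$, let $C(p,a,b)$ be the least size of a set of vectors $\mathbf c\in\mathbb N^p$ with $|\mathbf c|=a$ such that every $\mathbf t\in\mathbb N^p$ with $|\mathbf t|=b$ satisfies $\mathbf t\le\mathbf c$ for some $\mathbf c$ in the set.

This is the multiset version of the usual covering number of design theory.

**Theorem 4.1.** *If $n=1+p+q$ with $p\ge1$ and $q\ge0$, then*

$$
M(n,k,j)\ge(q+1)\,C(p,k-1,j-1).
$$

**Proof.** We write vectors of $\mathbb R^n$ as $(x_0,\mathbf x,\mathbf w)\in\mathbb R\times\mathbb R^p\times\mathbb R^q$, and we let $\mathbf e_0,\dots,\mathbf e_p$ be the first $p+1$ coordinate vectors.

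Let $\mathbf s_0,\dots,\mathbf s_q\in\mathbb R^q$ be the vertices of a regular simplex centered at the origin. Choose $\mathbf w_0,\dots,\mathbf w_q$ so that $\mathbf s_l^\top\mathbf w_l=q$ and $\mathbf s_{l'}^\top\mathbf w_l=-1$ for $l'\ne l$. When $q=0$, all these vectors are zero. Set $\alpha=p+1$ and $L=(q+1)\alpha$.

The family $\mathcal D$ consists of three types of vectors:

- (a) $k$ copies of each of $-\mathbf e_0,\dots,-\mathbf e_p$;
- (b) one copy of $\mathbf e_i-L^r\mathbf e_0$ for each $1\le i\le p$ and $1\le r\le k$;
- (c) $k$ copies of
$$
\mathbf y_{\mathbf c,l}=\big(\alpha,\,-L^{-c_1-1},\dots,-L^{-c_p-1},\,\mathbf s_l\big)
$$
for each $\mathbf c\in\mathbb N^p$ with $|\mathbf c|=k-1$ and each $0\le l\le q$.

We first check that $\mathcal D$ is a P$k$SS. Let $\mathbf u=(x_0,\mathbf x,\mathbf w)\ne\mathbf 0$. We must find $k$ elements having a positive inner product with $\mathbf u$.

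If one of $x_0,\dots,x_p$ is negative, type (a) provides them. Suppose from now on that these coordinates are nonnegative. If $x_0=0$ and $\mathbf x\ne\mathbf 0$, type (b) provides them. If $x_0=0$ and $\mathbf x=\mathbf 0$, then $\mathbf s_l^\top\mathbf w>0$ for some $l$, and type (c) provides them.

In the remaining case we may assume that $x_0=1$. Let $t_i$ be the number of $r\in\{1,\dots,k\}$ with $x_i>L^r$. If $|\mathbf t|\ge k$, type (b) suffices. Otherwise, $x_i\le L^{t_i+1}$ for all $i$. Choose $\mathbf c\ge\mathbf t$ with $|\mathbf c|=k-1$, and choose $l$ with $\mathbf s_l^\top\mathbf w\ge0$. Then $\mathbf u^\top\mathbf y_{\mathbf c,l}\ge\alpha-p>0$, and the $k$ copies of this vector suffice.

Now let $\mathcal F\subset\mathcal D$ be a P$j$SS. For $\mathbf t\in\mathbb N^p$ with $|\mathbf t|=j-1$ and for $0\le l\le q$, consider

$$
\mathbf u_{\mathbf t,l}=\big(1,\,L^{t_1+1},\dots,L^{t_p+1},\,\alpha\mathbf w_l\big).
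$$

This vector has a positive inner product with no vector of type (a), and with exactly $j-1$ vectors of type (b). Hence $\mathcal F$ contains some $\mathbf y_{\mathbf c,l'}$ with

$$
0<\mathbf u_{\mathbf t,l}^\top\mathbf y_{\mathbf c,l'}=\alpha\big(1+\mathbf s_{l'}^\top\mathbf w_l\big)-\sum_{i=1}^pL^{t_i-c_i}.
$$

The first term on the right is $0$ for $l'\ne l$, and equals $L$ for $l'=l$. The inequality thus forces $l'=l$ and $\mathbf t\le\mathbf c$.

Consequently, for each $l$, the indices $\mathbf c$ with $\mathbf y_{\mathbf c,l}\in\mathcal F$ form a covering in the sense of Definition 4.1. Summing over $l$ proves the result. $\square$

### 4.2 Estimating the covering number

Different vectors $\mathbf t$ are hard to cover in different regimes. The next lemma uses three choices.

**Lemma 4.1.** *Let $a\ge b\ge1$ and $C=C(p,a,b)$.*

1. *One has $C\ge\prod_{a-b<s\le b}\big(1+\frac{p-1}s\big)$, where an empty product equals $1$.*
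2. *If $a\le p$, then $C\ge\binom pb/\binom ab\ge(p/a)^b$.*
3. *One has $b\ln(1+p/a)\le6\ln(2C)$.*

**Proof.** There are $\binom{p+b-1}{b}$ vectors $\mathbf t$ to cover. A given $\mathbf c$ covers at most $\binom{p+a-b-1}{a-b}$ of them, because $\mathbf c-\mathbf t\in\mathbb N^p$ has sum $a-b$. Dividing these numbers gives the first claim when $a-b<b$. Otherwise that claim is trivial.

For the second claim, consider only the $\binom pb$ vectors $\mathbf t$ with entries in $\{0,1\}$. Each $\mathbf c$ has at most $a$ nonzero entries, so it covers at most $\binom ab$ of them.

If $a\le p/2$, the third claim follows from the second, since $(p/a)^2\ge1+p/a$. Suppose that $a>p/2$. Put $w=\lceil2a/p\rceil\le4a/p$ and $b'=\lfloor b/w\rfloor$. Every vector with $b'$ entries equal to $w$ and all other entries zero has sum at most $b$, so it must lie below some member of the covering. Each $\mathbf c$ has at most $\lfloor a/w\rfloor\le p/2$ entries of size at least $w$. Therefore

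$$
C\ge\binom p{b'}\Big/\binom{\lfloor a/w\rfloor}{b'}\ge2^{b'}\ge2^{\,bp/(4a)-1}.
$$

It follows that $\ln(2C)\ge bp/(6a)\ge\frac b6\ln(1+p/a)$. $\square$

**Proposition 4.1.** *For $n\ge3$ and $1\le j\le k$,*

$$
2\,C(n-1,k-1,j-1)\ge\Phi(n,k,j)^{1/21}.
$$

*For all $n\ge2$, one has $2M(n,k,j)\ge\Phi(n,k,j)^{1/21}$.*

**Proof.** The case $j=1$ is trivial, so let $j\ge2$. Suppose that $n\ge3$. Write $p=n-1$, $a=k-1$, $b=j-1$ and $C=C(p,a,b)$. Then $n\le3(p-1)$ and $2n\le3p$. By (3),

$$
\ln\Phi(n,k,j)=\sum_{a-b<s\le a}\ln\Big(1+\frac ns\Big).
$$

Each term with $s\le b$ is at most $3\ln(1+(p-1)/s)$. By part 1 of Lemma 4.1, these terms sum to at most $3\ln C$.

The other terms satisfy $s>\max\{b,a-b\}\ge a/2$, so each is at most $3\ln(1+p/a)$. There are at most $b$ of them. By part 3, their sum is at most $18\ln(2C)$.

This proves the first claim. The second follows for $n\ge3$ from Theorem 4.1 with $q=0$. For $n=2$, it follows from (2) and the inequality $\Phi(2,k,j)\le\binom{j+1}2\le j^2$. $\square$

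## 5 The trade-off and its consequences

Section 5.1 contains the main theorem. Section 5.2 gives sharper estimates in three regimes, and Section 5.3 applies the results to linear inequalities and depth.

### 5.1 The general estimate

**Theorem 5.1.** *For all $n\ge2$, $1\le j\le k$ and $0\le\zeta<1$,*

$$
\ln M_\zeta(n,k,j)\ \asymp\ \ln(2nj)+\ln\Phi(n,k,j)+n\ln\frac1{1-\zeta^2}.
$$

**Proof.** The upper bound is given by Corollary 3.1. For the lower bound, it suffices to bound each of the three terms by a constant multiple of $\ln M_\zeta$. For the first two terms, this follows from (2) and Proposition 4.1, since $M_\zeta\ge4$.

For the third term, let $\zeta>0$ and fix $\kappa\in(0,1)$. Let $\mathcal D$ consist of $k$ copies of a finite set with cosine measure at least $\kappa$, so that $\operatorname{cm}_k(\mathcal D)\ge\kappa$. If $\operatorname{cm}_j(\mathcal F)\ge\zeta\kappa$, then the caps

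$$
\{\mathbf u:\|\mathbf u\|=1,\ \mathbf u^\top\mathbf d\ge\zeta\kappa\|\mathbf d\|\},\qquad\mathbf d\in\mathcal F,
$$

cover the unit sphere. The convex hull of each cap lies in a ball of radius $(1-\zeta^2\kappa^2)^{1/2}$. By monotonicity of surface area for convex bodies, each cap has normalized area at most $(1-\zeta^2\kappa^2)^{(n-1)/2}$. Letting $\kappa\to1$ yields $M_\zeta\ge(1-\zeta^2)^{-(n-1)/2}$, as required. $\square$

The formula becomes simpler once half of the resilience may be lost.

**Corollary 5.1.** *If $k\ge2j$, then*

$$
\ln M(n,k,j)\asymp\ln(2nj)+(j-1)\ln\Big(1+\frac nk\Big).
$$

*If also $k\ge n$, then*

$$
\ln M(n,k,j)\asymp\ln(2nj)+\frac{nj}k.
$$

*In this range, $M(n,k,j)$ is bounded by a polynomial in $nj$ along a sequence of parameters if and only if $k=\Omega\big(nj/\ln(nj)\big)$.*

**Proof.** When $k\ge2j$, each of the $j-1$ factors in (3) lies between $1+n/k$ and $(1+n/k)^2$. When $k\ge n$, we also have $\ln(1+n/k)\asymp n/k\le1$. The claims follow from Theorem 5.1. $\square$

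For example, fix any integer $r\ge2$. There are positive $rn$-spanning sets of $\mathbb R^n$ in which every positive $n$-spanning subfamily has size exponential in $n$. Allowing a constant-factor loss of resilience thus leaves Marcus's conjectured bound exponentially far from the truth.

### 5.2 Sharper estimates

In two regimes, the exponent of $\Phi$ is asymptotically equal to $1$.

**Proposition 5.1.** *Along any sequence of parameters with $k=o(n)$ or $k-j=o(j)$,*

$$
\ln M(n,k,j)=(1+o(1))\ln\Phi(n,k,j)+O(\ln(nj)).
$$

*Moreover, the maximal size of a positive $k$-basis satisfies*

$$
\binom{n+k-3}{k-1}\le M(n,k,k)\le(nk)^{O(1)}\binom{n+k-1}{k-1}.
$$

**Proof.** Since $\ln\Phi\le j\ln(1+n)$, Corollary 3.1 gives $M\le(nj)^{O(1)}\Phi$ for all parameters. For the lower bounds we may assume that $j\ge2$. We use Theorem 4.1 with $q=0$, and we set $a=k-1$ and $b=j-1$.

If $k\le n$, part 2 of Lemma 4.1 gives

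$$
M\ge\prod_{a-b<s\le a}\frac{n-k+s}{s}\ge\Big(1-\frac kn\Big)^{b}\,\Phi.
$$

Since $\Phi\ge(n/k)^b$, this proves the claim for $k=o(n)$.

If $a-b\le b$, part 1 gives

$$
\frac\Phi M\le\prod_{a-b<s\le b}\frac{n+s}{n+s-2}\ \prod_{b<s\le a}\Big(1+\frac ns\Big)\le(n+j)^2\,\Phi^{(a-b)/b}.
$$

Here the first product telescopes, and the second consists of the $a-b$ smallest of the $b$ factors of $\Phi$. This proves the claim for $k-j=o(j)$.

Finally, for $j=k$, part 1 reads $C(n-1,k-1,k-1)\ge\binom{n+k-3}{k-1}$. $\square$

For bounded $j$, we can remove the polynomial factor as well.

**Theorem 5.2.** *For all $2\le j\le k$,*

$$
\frac n2\Big(\frac{1+n/k}4\Big)^{j-1}\le M(n,k,j)\le2nj\Big(1+\frac{4nj}k\Big)^{j-1}.
$$

*Thus, for fixed $j$, the number $M(n,k,j)$ has order $n(1+n/k)^{j-1}$, uniformly in $n$ and $k$.*

**Proof.** Apply Theorem 4.1 with $p=\lfloor n/2\rfloor\ge n/3$, so that $q+1\ge n/2$. By part 2 of Lemma 4.1 and the trivial bound $C\ge1$,

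$$
C(p,k-1,j-1)\ge\max\Big\{1,\frac n{3k}\Big\}^{j-1}\ge\Big(\frac{1+n/k}4\Big)^{j-1}.
$$

This gives the lower bound.

For the upper bound, let $\mathcal D$ be a P$k$SS and put $s=\lfloor(k-1)/(j-1)\rfloor\ge k/(2j)$. We build a tree of depth $j-1$ whose nodes are labeled by subfamilies $\mathcal W\subset\mathcal D$, with $\emptyset$ at the root. A label at depth $i$ will have size at most $is\le k-1$. Hence $\mathcal D\setminus\mathcal W$ contains a PSS $\mathcal B_{\mathcal W}$ with at most $2n$ elements [6].

At depth less than $j-1$, split $\mathcal B_{\mathcal W}$ into at most $\lceil2n/s\rceil\le1+4nj/k$ parts of size at most $s$. For each part, create a child labeled by the union of $\mathcal W$ and that part. Let $\mathcal F$ be the union of all the families $\mathcal B_{\mathcal W}$. Its size satisfies the stated bound.

Let $|\mathcal T|<j$, and start at the root. As long as $\mathcal B_{\mathcal W}$ meets $\mathcal T$, move to a child whose added part meets $\mathcal T$. Each move adds a new element of $\mathcal T$ to the label. After at most $j-1$ moves, we reach a node with $\mathcal B_{\mathcal W}\cap\mathcal T=\emptyset$. Therefore $\mathcal F\setminus\mathcal T$ is a PSS, and $\mathcal F$ is a P$j$SS. $\square$

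### 5.3 Linear inequalities and halfspace depth

Theorem 3.1 does not require $\mathcal D$ to span the whole space. It therefore gives Carathéodory- and Helly-type statements with two tolerances, whereas those of [18] use the same tolerance in the hypothesis and in the conclusion. Recall that a point has *halfspace depth* at least $k$ in a finite family if it remains in the convex hull after any $k-1$ elements are deleted.

**Corollary 5.2.** *Let $1\le j\le k$, and put $H=3X\ln X$ with $X=6n^{3/2}j\,\Phi(n,k,j)$.*

1. *If $\mathbf z\in\operatorname{pspan}_k(\mathcal D)$ in $\mathbb R^n$, then $\mathbf z\in\operatorname{pspan}_j(\mathcal F)$ for some $\mathcal F\subset\mathcal D$ with $|\mathcal F|\le H$.*
2. *A point of halfspace depth at least $k$ in a finite family in $\mathbb R^{n-1}$ has depth at least $j$ in a subfamily of size at most $H$.*
3. *Consider a finite system of weak linear inequalities in $\mathbb R^{n-1}$. Suppose that, for every subsystem of size at most $H$, some point violates fewer than $j$ of its inequalities. Then some point violates fewer than $k$ inequalities of the whole system.*

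*For $n\ge3$, the last statement is false if $H$ is replaced by a number smaller than $\frac12\Phi(n,k,j)^{1/21}$.*

**Proof.** In the first statement, there are finitely many families $\mathcal W$ with $|\mathcal W|<k$. The hypothesis of Theorem 3.1 thus holds for $\mathcal Z=\{\mathbf z\}$ and $\kappa$ small enough, and the claim follows. The second statement is obtained by appending a coordinate equal to $1$ to every point.

For the third, Farkas' lemma shows that every point violates at least $k$ of the inequalities $\mathbf a_i^\top\mathbf x\le b_i$ if and only if $(\mathbf 0,-1)$ lies in the positive $k$-span of the vectors $(\mathbf a_i,b_i)$. The contrapositive of the third statement therefore follows from the first.

Finally, take the family $\mathcal D$ from Theorem 4.1 with $q=0$, and consider the inequalities $\mathbf d^\top(1,\mathbf x)\le0$ for $\mathbf d\in\mathcal D$. Every point violates at least $k$ of them. The vectors $\mathbf u_{\mathbf t,0}$ have first coordinate $1$. The proof of Theorem 4.1 thus shows that a subsystem in which every point violates at least $j$ inequalities has size at least $C(n-1,k-1,j-1)$. Proposition 4.1 completes the proof. $\square$

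## 6 Conclusion

We have determined the cost of pruning a positive $k$-spanning set, up to absolute constants in the exponent, as a function of the dimension, the two levels of resilience and the fraction of the cosine measure to be retained. Unlike ordinary positive spanning sets, resilient ones cannot in general be reduced to polynomial size without losing most of their resilience. Algorithm 1 attains our upper bound, and retains a fraction $1/\sqrt n$ of the cosine measure at no additional cost in that bound. For direct search, this suggests that small resilient sets should be constructed directly, as in [10], since a large one need not contain any.

Two questions remain. First, we have not determined the constant in the exponent in all regimes. When $k/j$ is a constant larger than $1$ and $k$ is at least proportional to $n$, our two bounds differ by a constant factor in the exponent, and the value $1/21$ was not optimized. Second, the sets of Theorem 4.1 are built from coordinates of widely different magnitudes. We do not know whether sets with $k$-cosine measure of order $1/\sqrt n$ can be equally hard to prune.
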